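\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Necessary and sufficient conditions for Nash equilibrium in optimal stopping games with one dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly when a discounted zero-sum stopping game for a one dimensional diffusion has a Nash equilibrium in randomised stopping times. The payoffs are continuous and, after rescaling, have finite limits at the boundaries. They need not be ordered or smooth. The value is a Legendre biconjugate constrained by an obstacle. The main condition for equilibrium is a series test, of Wiener type, on the response of this biconjugate to a small fee for stopping. A second criterion, also necessary and sufficient, decides whether a Markov perfect equilibrium exists. The two differ: some games have a Nash equilibrium from every starting point but no Markov perfect equilibrium.
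\end{abstract}

{\footnotesize\noindent Keywords: optimal stopping game, randomised stopping time, convex analysis.\\
Mathematics Subject Classification: 26A51, 60G40, 91A15, 91A55}

\section{Introduction}

This paper uses convex analysis to decide which stopping games for a one dimensional diffusion $X$ have a saddle point. In these games, which originate with Dynkin \cite{Dy}, two players each choose when to stop. The inf-player pays the sup-player $G(X)$ if the sup-player stops first, $H(X)$ if the inf-player stops first, and $K(X)$ if they stop together.

The classical theory assumes $G\le K\le H$. Under integrability and boundary conditions a pair of first entry times is then a Nash equilibrium \cite{EP}, and the value is a semiharmonic function \cite{P1}. In one dimension, where single-player problems are solved by concave majorants \cite{DK}, the value is a string pulled taut between two obstacles. Peskir \cite{P2} expressed this string through an extension of the Legendre transform. Sexton \cite{S} derived the equilibrium from that transform analytically for $K=G\le H$. For non-negative payoffs ordered in this way, Ekstr\"om and Villeneuve \cite{EV} obtained the value with no integrability condition and, under growth conditions, characterised when the entry times form a saddle point.

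Without the ordering the players must randomise. A value still exists, by results of Touzi and Vieille \cite{TV} and Laraki and Solan \cite{LS}, but it need not be attained. The work closest to ours is by Christensen and Lindensj\"o \cite{CL}. They treat payoffs which are differences of convex functions and whose order changes at locally finitely many points. They reduce the value to that of an ordered game and construct Markovian $\ve$-equilibria. For exact equilibrium they give sufficient conditions, together with an example in which no Markovian equilibrium exists.

Our purpose is to give conditions which are both necessary and sufficient, with no assumption on the order or smoothness of the payoffs. The next section sets up the game and outlines the results.

\section{Randomised stopping and a change of scale}

Let $X$ be a regular diffusion without killing on $I=(a,b)$, with natural boundaries. It is realised on the canonical space with its right-continuous natural filtration $\mathbb F$. Fix $r>0$ and let $\varphi,\psi$ be the increasing and decreasing positive solutions of $\mathbb L_Xf=rf$. Put
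\[
u=\varphi+\psi,\qquad F=\varphi/u,
\]
so that $F$ is an increasing homeomorphism of $I$ onto $(0,1)$. Our standing assumption is
\begin{equation}\label{A}
G,H,K\text{ are continuous, and }G/u,\ H/u,\ K/u\text{ have finite limits at }a\text{ and }b.
\end{equation}
Thus $g=(G/u)\circ F^{-1}$, $h=(H/u)\circ F^{-1}$ and $k=(K/u)\circ F^{-1}$ are three arbitrary members of $C[0,1]$.

Each player observes a private random element at time zero. The two elements and $X$ are independent. A \emph{strategy} is a stopping time of the right-continuous filtration generated by $X$ and the player's own element. The objective function is
\[
R_x(\tau,\sigma)=E_x\Big[e^{-r(\tau\wedge\sigma)}\big(G(X_\tau)\I_{[\tau<\sigma]}+H(X_\sigma)\I_{[\sigma<\tau]}+K(X_\tau)\I_{[\tau=\sigma<\infty]}\big)\Big].
\]
A pair $(\tau^*,\sigma^*)$ is a \emph{Nash equilibrium from $x$} if
$R_x(\tau,\sigma^*)\le R_x(\tau^*,\sigma^*)\le R_x(\tau^*,\sigma)$ for all strategies $\tau,\sigma$. By conditioning, it is enough to consider deviations which are $\mathbb F$-stopping times.

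\begin{remark}\label{rem:A}
In \cite{CL,S} the discounted payoffs have integrable suprema and a common limit $Z$ as $t\to\infty$, which is paid if nobody stops. Subtracting the $r$-harmonic function $U(x)=E_xZ$ from the payoffs gives an equivalent game in which this limit is zero. By uniform integrability, with $T_z$ the hitting time of $z$,
\[
|G-U|(z)\,\varphi(x)/\varphi(z)=E_x\big[e^{-rT_z}|G-U|(z)\big]\to0\qquad(z\uparrow b).
\]
The same holds at $a$ and for $H,K$. For $r>0$ those games therefore fall under (\ref{A}), with all limits zero.
\end{remark}

We remove the discounting by a change of measure, as in \cite{BL}. Because the boundaries are natural, $e^{-rt}\varphi(X_t)$ and $e^{-rt}\psi(X_t)$ are martingales \cite{UZ}. For $y=F(x)$, let $\PP_y$ have density process $e^{-rt}u(X_t)/u(x)$ with respect to $P_x$. Under $\PP_y$ the process $Y=F(X)$ is a regular diffusion on $(0,1)$ and a martingale, so $Y_\infty\in\{0,1\}$. Moreover $R_x=u(x)J_y$, where
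\[
J_y(\tau,\sigma)=\E_y\big[g(Y_\tau)\I_{[\tau<\sigma]}+h(Y_\sigma)\I_{[\sigma<\tau]}+k(Y_\tau)\I_{[\tau=\sigma<\infty]}\big].
\]
From now on $T_z$ and $T_C$ denote the entry times of $Y$ into $\{z\}$ and $C$. We use the following standard facts (see \cite{RW}).
\begin{itemize}
\item $Y$ is a time-changed Brownian motion with jointly continuous local times $L^z_t$. Under $\PP_y$, almost surely $L^y_t>0$ for $t>0$, and $T_z\to0$ as $z\to y$.
\item $\mathcal F_0$ is trivial. Bounded $\mathbb F$-martingales have continuous versions, and they remain martingales when the private elements are revealed.
\item (Feller's test.) If $\mu$ is a Radon measure on $(0,c]$ with $\int z\,\mu(dz)=\infty$, then $\int L^z_\infty\,\mu(dz)=\infty$ a.s.\ on $\{Y_\infty=0\}$.
\end{itemize}
Replacing $(g,h,k)$ by $(-h,-g,-k)$ exchanges the players, so it suffices to study the sup-player.

Section 3 identifies the value of $J$ as a taut string $w$. Section 4 charges the sup-player a fee $\ve$ for stopping, which lowers the string to $w_\ve$, and uses the family $(w_\ve)$ to define \emph{singular} points. In $(0,1)$ these can occur only where $k<g=w$. Such a point is not singular if
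\begin{equation}\label{wiener}
\int_0^1\frac{w(y)-w_\ve(y)}{\ve^2}\,d\ve<\infty ,
\end{equation}
and the exact test is a truncated form of (\ref{wiener}). Section 5 contains the main result, Theorem \ref{main}, which shows that singular points are the only cause of non-existence and identifies the starting points they affect. Theorem \ref{markov} gives the criterion for Markov strategies.

\section{The value and the Legendre transform}

The results of this section are essentially known. We prove them because our hypotheses are weaker than the usual ones.

\begin{lemma}\label{string}
Let $\underline f\le\overline f$ be continuous on a compact interval, and fix end values lying between them. There is a unique continuous function $v=\mathcal L[\underline f,\overline f]$ with these end values such that $\underline f\le v\le\overline f$, $v$ is concave on intervals in $\{v<\overline f\}$, and $v$ is convex on intervals in $\{v>\underline f\}$. If $\underline f_1\le\underline f_2+c$ and $\overline f_1\le\overline f_2+c$ with $c\ge0$, and the end values agree, then $v_1\le v_2+c$.
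\end{lemma}

\begin{proof}
On a component of $\{v_1>v_2+c\}$ we have $v_1>\underline f_1$ and $v_2<\overline f_2$. There $v_1-v_2-c$ is convex and positive and vanishes at both ends, which is impossible. This proves the comparison and uniqueness.

For existence, interpolate the obstacles linearly on a finite grid. Minimise $\int(v')^2$ over functions which are piecewise linear on the grid, lie between the interpolants and have the given end values. Varying one node at a time shows that the minimiser has the required properties relative to the interpolants. By comparison, the minimisers converge uniformly as the mesh tends to zero. Concavity and convexity pass to the limit on compact subintervals of $\{v<\overline f\}$ and $\{v>\underline f\}$ respectively.
\end{proof}

Up to the choice of coordinates, $\mathcal L$ is the constrained biconjugate of \cite{P2,S}. With the obstacles of the associated game in \cite{CL}, put
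\[
w=\mathcal L\big[g\wedge(h\vee k),\;h\vee(g\wedge k)\big],
\]
taking each end value to be the admissible one nearest to zero. Stopping at once guarantees the sup-player exactly $g\wedge k$, so we introduce
\[
S=\{z\in(0,1)\,|\,g(z)\wedge k(z)\ge w(z)\}.
\]
The definitions give
\begin{equation}\label{wfacts}
\begin{gathered}
w\text{ is convex on intervals in }\{w>g\},\qquad w\le h\text{ on }(0,1)\setminus S,\\
w(i)\le g(i)\vee0\quad\text{for }i=0,1.
\end{gathered}
\end{equation}
The next proof avoids ties by a short random delay, as in \cite{LS}.

\begin{proposition}\label{value}
For each $\delta>0$ there are strategies $\tau^\delta,\sigma^\delta$ with $J_y(\tau^\delta,\sigma)\ge w(y)-\delta$ and $J_y(\tau,\sigma^\delta)\le w(y)+\delta$ for all $y,\tau,\sigma$. Hence the game has value $V(x)=u(x)w(F(x))$.
\end{proposition}

\begin{proof}
Let $T$ be the entry time into $\{g\ge w-\delta/2\}$. Choose $\eta\in(0,1)$ so that $g$ and $w$ vary by at most $\delta/2$ over distances up to $\eta$. With $U$ private and uniform on $(0,1)$, set
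\[
\tau^\delta=\inf\{t\ge T\,|\,Y_t\in S\text{ or }|Y_t-Y_T|\ge\eta UY_T(1-Y_T)\}.
\]
This is finite on $\{T<\infty\}$, and a tie outside $S$ has probability zero. We apply (\ref{wfacts}) in three cases. On $\{\sigma<T\}$ the payoff is at least $w(Y_\sigma)$. On $\{T\le\sigma,\,T<\infty\}$ it is at least $(g\wedge w)(Y_{\tau^\delta\wedge\sigma})\ge w(Y_T)-\delta$. On $\{T=\sigma=\infty\}$ it is $0\ge w(Y_\infty)$, because $g(Y_\infty)<w(Y_\infty)$. Since $w(Y_{t\wedge T})$ is a bounded submartingale, the first inequality follows. The second is symmetric.
\end{proof}

Call $\tau$ \emph{optimal from $y$} if $J_y(\tau,\sigma)\ge w(y)$ for every $\sigma$. Since the value exists, a Nash equilibrium is the same thing as a pair of optimal strategies. By the strong Markov property, $\tau^\delta$ and $\sigma^\delta$ can be started at any finite stopping time, with $\delta$ chosen from a countable set according to the past.

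\begin{lemma}\label{necessary}
If $\tau$ is optimal from $y$, then for every $\mathbb F$-stopping time $T$,
\begin{equation}\label{R}
w(y)\le\E_y\,\Xi(T),\qquad\text{where }\ \Xi(T):=g(Y_\tau)\I_{[\tau<T]}+w(Y_T)\I_{[T\le\tau]}.
\end{equation}
If also $y\notin S$, then $\PP_y(\tau>0)>0$.
\end{lemma}

\begin{proof}
Let the inf-player wait until $T\wedge n$ and then use $\sigma^\delta$. Let $\delta\to0$ and $n\to\infty$. For the last statement, $\tau=0$ guarantees only $g(y)\wedge k(y)<w(y)$.
\end{proof}

\section{A penalised Legendre transform}

A point of $(0,1)\setminus S$ is \emph{neutral} if it has a neighbourhood on which $w$ is affine and $g\le w$. The neutral points form an open set $N$. A point $y\in(0,1)\setminus(S\cup N)$ with $g(y)=w(y)$ is \emph{critical}.

The following picture motivates the construction. At a critical point the sup-player cannot stop at once, because a tie would give $k<w$. Any loss from waiting must be recovered by stopping with small probability where the payoff exceeds what is needed. Recovering a loss $dA$ at a margin $\ve$ uses probability $dA/\ve$. What matters is whether these probabilities are summable as $\ve\downarrow0$.

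For $\ve\ge0$ define, with the same end values as $w$,
\[
w_\ve=\mathcal L[(g-\ve)\wedge w,\;w].
\]
By (\ref{wfacts}), $w_0=w$. By Lemma \ref{string}, $w_\ve$ decreases and $w_\ve+\ve$ increases with $\ve$. Moreover,
\begin{equation}\label{wefacts}
\begin{aligned}
&\text{on intervals in }\{w_\ve<w\},&&w_\ve\text{ is concave and }w_\ve\ge g-\ve;\\
&\text{on intervals in }\{w_\ve>g-\ve\},&&w_\ve\text{ is convex.}
\end{aligned}
\end{equation}
So the open sets $O_\ve=\{g-\ve<w_\ve<w\}$ increase with $\ve$, and $w_\ve$ is affine on their components.

Fix a critical point $y$ and put $D(\ve)=w(y)-w_\ve(y)$. Both $D(\ve)$ and $\ve-D(\ve)$ are non-decreasing and vanish at zero. Hence exactly one of the following holds:
\begin{itemize}
\item[(a)] $D(\ve)=0$ for all small $\ve$;
\item[(b)] $D(\ve)=\ve$ for all small $\ve$;
\item[(c)] $y\in O_\ve$ for every $\ve>0$.
\end{itemize}

In case (c), let $(\alpha_\ve,\beta_\ve)$ be the component of $O_\ve$ containing $y$, and let $\ell_\ve$ be the affine function which equals $w_\ve$ there. For $s\ge\ve$ we have $\ell_s=w_s$ on $[\alpha_\ve,\beta_\ve]$, so the coefficients of $\ell_\ve$ are locally Lipschitz in $\ve>0$. The affine function
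\[
q_\ve=-\partial\ell_\ve/\partial\ve
\]
therefore exists for almost every $\ve$; set $q_\ve=0$ otherwise. For $0<\ve\le1$,
\begin{equation}\label{qint}
0\le q_\ve\le1\quad\text{and}\quad w_\ve=w_1+\int_\ve^1q_s\,ds\qquad\text{on }[\alpha_\ve,\beta_\ve].
\end{equation}
Put $p_\ve=(y-\alpha_\ve)/(\beta_\ve-\alpha_\ve)$. For $n\ge0$ and $s>0$ let
\begin{gather*}
E_n=\{\ve\in(0,1]\,|\,2^{-n-1}<\beta_\ve-\alpha_\ve\le2^{-n}\},\\
\gamma_n(s)=\int_{E_n}\Big(q_\ve(\beta_\ve)\I_{[p_\ve>s]}+q_\ve(\alpha_\ve)\I_{[1-p_\ve>s]}\Big)\frac{d\ve}{\ve}.
\end{gather*}
The series test is
\begin{equation}\label{W}
\gamma_n(s)<\infty\ \text{ for all }n\ge0,\ s>0,\qquad\text{and}\qquad\sum_{n\ge0}\int_0^1\big(1\wedge\gamma_n(s)\big)\,ds<\infty .
\end{equation}

\begin{definition}
A critical point is \emph{singular} if (b) holds, or if (c) holds and (\ref{W}) fails. An end point $i\in\{0,1\}$ is \emph{singular} if $w(i)>0$. No other point is singular.
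\end{definition}

\begin{lemma}\label{simple}
A critical point satisfying (\ref{wiener}) is not singular. The converse holds in cases (a) and (b), and in case (c) if $p_\ve$ stays away from $0$ and $1$ as $\ve\downarrow0$.
\end{lemma}

\begin{proof}
Cases (a) and (b) are immediate. In case (c), $D'(\ve)=p_\ve q_\ve(\beta_\ve)+(1-p_\ve)q_\ve(\alpha_\ve)$ almost everywhere, so
\[
\sum_n\int_0^1\gamma_n(s)\,ds=\int_0^1D'(\ve)\frac{d\ve}\ve=D(1)+\int_0^1D(\ve)\frac{d\ve}{\ve^2}.
\]
As $\gamma_n$ is non-increasing, (\ref{wiener}) implies (\ref{W}). If $c<p_\ve<1-c$ on $(0,1]$ for some $c>0$, each $\gamma_n$ is constant on $(0,c]$. Then (\ref{W}) gives $\sum_n\gamma_n(c)<\infty$, which bounds the left side.
\end{proof}

For the rest of this section assume (c). The next lemma computes $q_\ve$ at an end point where the string touches only one obstacle.

\begin{lemma}\label{envelope}
For almost every $\ve$ and each $z\in\{\alpha_\ve,\beta_\ve\}$,
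\[
w_\ve(z)<w(z)\ \Rightarrow\ q_\ve(z)=1,\qquad w_\ve(z)>g(z)-\ve\ \Rightarrow\ q_\ve(z)=0 .
\]
\end{lemma}

\begin{proof}
Take $\ve$ at which $\ell$ is differentiable and the monotone functions $\alpha,\beta$ are continuous. Suppose $w_\ve(z)<w(z)$. Since $z\notin O_\ve$, (\ref{wefacts}) gives $w_\ve(z)=g(z)-\ve$. There is an interval around $z$ on which $w_s<w$ for all $s$ near $\ve$. For such $s$, the function $w_s$ is concave on this interval and equals $\ell_s$ on a subinterval. Hence
\[
\ell_s(z)+s\ge w_s(z)+s\ge g(z)=\ell_\ve(z)+\ve .
\]
So $s\mapsto\ell_s(z)+s$ has a local minimum at $\ve$, and $q_\ve(z)=1$.

If $w_\ve(z)>g(z)-\ve$, the same reasoning with convexity gives $\ell_s(z)\le w_s(z)\le w(z)=\ell_\ve(z)$ for $s$ near $\ve$. Thus $q_\ve(z)=0$.
\end{proof}

Let $\rho_\ve\le\infty$ be the exit time of $Y$ from $(\alpha_\ve,\beta_\ve)$, and define
\[
\theta_\ve=q_\ve(Y_{\rho_\ve}),\qquad A_\ve=\int_0^\ve\theta_s\,ds,\qquad\Lambda=\int_0^1\theta_\ve\frac{d\ve}\ve .
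\]

\begin{lemma}\label{series}
Condition (\ref{W}) holds if and only if $\PP_y(\Lambda<\infty)=1$.
\end{lemma}

\begin{proof}
Exit positions are unaffected by time change, so we may take $Y$ to be a Brownian motion on $\mathbb R$. The two end points can be treated separately, and we treat $\beta_\ve$. Let $\gamma_n^+$ be the corresponding part of $\gamma_n$, and put
\[
Z_n=\int_{E_n}q_\ve(\beta_\ve)\I_{[Y_{\rho_\ve}=\beta_\ve]}\frac{d\ve}\ve,\qquad Q_n=2^n\Big(y-\min_{t\le T_{y+2^{-n}}}Y_t\Big).
\]
Then $\PP_y(Q_n<s)=s/(1+s)$. Let $\ve\in E_n$. If $p_\ve>2Q_n$, then $y-\alpha_\ve>2^{-n}Q_n$ and the exit is at $\beta_\ve$. Conversely, suppose the exit is at $\beta_\ve$. Either $y-\alpha_\ve>2^{-n-2}$, or else $\beta_\ve-y>2^{-n-2}$ and so $y-\alpha_\ve>2^{-n-2}Q_{n+2}$. Therefore
\begin{equation}\label{sandwich}
\gamma_n^+(2Q_n)\le Z_n\le\gamma_n^+\big((Q_{n+2}\wedge1)/4\big).
\end{equation}

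Suppose $\gamma^+$ satisfies (\ref{W}). Then each $Z_n$ is finite. Since $Q_{n+2}\wedge1$ stochastically dominates a uniform variable, $\E_y[1\wedge Z_n]\le4\int_0^1(1\wedge\gamma_n^+)\,ds$. Hence $\sum Z_n<\infty$ a.s.

If $\gamma_n^+(s)=\infty$ for some $n$ and $s>0$, then $Z_n=\infty$ with positive probability by (\ref{sandwich}). Suppose finally that the series for $\gamma^+$ diverges, and put $W_n=1\wedge\gamma_n^+(2Q_n)$. The density of $Q_n$ is at least $4/9$ on $(0,\frac12)$, so $\Sigma_j:=\sum_{n\le j}\E_yW_n\to\infty$. For $m<n$, the strong Markov property at $T_{y+2^{-n}}$ gives
\[
\PP_y(Q_n<s,\,Q_m<s')\le\PP_y(Q_n<s)\big(2^{m-n}+\PP_y(Q_m<s')\big).
\]
Each $W_n$ is a mixture of the indicators $\I_{[Q_n<s]}$ with total mass at most one. Thus $\E_y[W_nW_m]\le\E_yW_n\,(2^{m-n}+\E_yW_m)$, and
$\E_y(\sum_{n\le j}W_n)^2\le3\Sigma_j+\Sigma_j^2$. By the Paley--Zygmund inequality, $\sum W_n=\infty$ with positive probability. By (\ref{sandwich}) the same holds for $\sum Z_n$.
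\end{proof}

We close the section by combining the chords $\ell_\ve$ into one martingale. Put
\[
\kappa_t=\sup\{\ve\in(0,1]\,|\,\rho_\ve\le t\},\qquad M_t=w_1(Y_{t\wedge\rho_1})+\int_0^1q_s(Y_{t\wedge\rho_s})\,ds,
\]
with $\sup\emptyset=0$. Indexing by a fee is in the spirit of Whittle \cite{Wh}, and $M$ resembles the martingales of Az\'ema and Yor \cite{AY}. As each $q_s$ is affine, $M$ is a bounded continuous martingale. By (\ref{qint}), $M_0=w(y)$ and
\begin{equation}\label{M1}
M_t-w_\ve(Y_t)=\int_0^\ve q_s(Y_{t\wedge\rho_s})\,ds=\E_y[A_\ve\,|\,\mathcal F_t]\qquad(t\le\rho_\ve,\ \ve\le1).
\end{equation}
If $t<\rho_1$, then $Y_t\in O_\ve$ for $\ve>\kappa_t$. Letting $\ve\downarrow\kappa_t$, and using $w\le w_\ve+\ve$, we obtain
\begin{equation}\label{M2}
M_t=w_{\kappa_t}(Y_t)+A_{\kappa_t},\qquad(g\vee w)(Y_t)\le w_{\kappa_t}(Y_t)+\kappa_t\qquad(t<\rho_1).
\end{equation}

\section{Existence of Nash equilibrium}

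We first settle the starting points outside $N$. The following lemma turns a local hedge into an optimal strategy. The sup-player builds up a strictly positive surplus and then spends it on a $\delta$-optimal continuation. The principle of risking only what has already been gained is familiar from repeated games \cite{GS}.

\begin{lemma}\label{hedge}
Let $y\in(0,1)\setminus(S\cup N)$. Suppose there are a bounded continuous $\mathbb F$-martingale $M$ with $M_0=w(y)$, a continuous adapted non-decreasing process $\xi$ with $\xi_0=0$, and a stopping time $T>0$ such that
\begin{equation}\label{hedgeineq}
\int_0^t(g(Y_s)-M_s)\,d\xi_s\ge2\Delta_t\quad(t<T),\qquad\text{where }\Delta_t:=\max_{s\le t}\big(M_s-w(Y_s)\big).
\end{equation}
Then there is an optimal strategy from $y$.
\end{lemma}

\begin{proof}
Add $\int_0^t(g(Y_s)-M_s)^+ds$ to $\xi_t$, and reduce $T$ so that $0<T\le1\wedge T_S$ and $\xi_T\le1$. For $t\le T$,
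\[
\Pi_t:=\int_0^t(g(Y_s)-M_s)\,d\xi_s+(1-\xi_t)(w(Y_t)-M_t)\ge C_t,
\]
where $C_t=\Delta_t+\int_0^t((g(Y_s)-M_s)^+)^2ds$. We first arrange that
\begin{equation}\label{surplus}
\Pi_t>0\qquad(0<t\le T).
\end{equation}
Let $T'=T\wedge\inf\{t\,|\,C_t>0\}$. If $T'=0$ a.s., then (\ref{surplus}) holds. Otherwise $T'>0$ a.s., and $g(Y)\le M\le w(Y)$ on $[0,T']$. Choose $c<y<d$ with $\PP_y(T_c\vee T_d<T')>0$. Then $g\le w$ on $[c,d]$.

We claim that $w$ is convex on $[c,d]$. If not, there are $[c',d']\subset[c,d]$ and an affine $\ell$ such that $\max_{[c',d']}(w-\ell)=0$ while $w<\ell$ at $c'$ and $d'$. Let $z$ be the leftmost maximiser. As $w$ is not convex near $z$, (\ref{wfacts}) gives $g(z)\ge w(z)=\ell(z)$. On $\{T_z<T'\}$, run the martingale $M-\ell(Y)$ from $T_z$ until $T'$ or the next exit from $(c',d')$, whichever comes first. It starts at zero and is non-positive, so it vanishes. But on $\{T_c\vee T_d<T'\}$ the exit comes first, and there $M-\ell(Y)<0$. This proves the claim.

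Since $y\notin S\cup N$, the point $y$ lies in the support of the measure $w''$ on $(c,d)$. Take $\xi=0$, and replace $M$ by the martingale part of $w(Y)$, stopped at a smaller $T>0$ so as to be bounded with $Y$ in a compact subset of $(c,d)$. By the It\^o--Tanaka formula, $\Pi_t=\frac12\int L^z_t\,w''(dz)$, so (\ref{surplus}) holds in this case too.

Now let $U$ be private and uniform. The strategy $\tau$ stops at $\inf\{t\,|\,\xi_t\ge U\}$ if this is less than $T$. Otherwise it starts $\tau^\delta$ at $T$, with fresh randomisation, where $\delta$ is the largest of the numbers $2^{-j}$, $j\ge0$, not exceeding $\Pi_T$. Let $\sigma$ be an $\mathbb F$-stopping time. Before $T$ we have $h(Y)\ge w(Y)$, and ties have probability zero because $\xi$ is continuous. Subtracting $w(y)=\E_yM_{\tau\wedge\sigma\wedge T}$ from the payoff and integrating over $U$ gives
\[
J_y(\tau,\sigma)-w(y)\ge\E_y\big[\Pi_{\sigma\wedge T}-\delta\,\I_{[\sigma\ge T]}\big]\ge0.\qedhere
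\]
\end{proof}

\begin{proposition}\label{suff}
If $y\in(0,1)\setminus N$ is not singular, there is an optimal strategy from $y$.
\end{proposition}

\begin{proof}
If $y\in S$, stop at once. Otherwise we verify (\ref{hedgeineq}).

If $g(y)>w(y)$, take $M\equiv w(y)$ and $\xi=4\Delta/(g(y)-w(y))$, with $T$ the exit time from a small neighbourhood of $y$. If $g(y)<w(y)$, then $w$ is convex near $y$. If $y$ is critical of type (a), then some $w_\ve\le w$ is convex near $y$ and equals $w$ at $y$. In both situations there is an affine $\ell$ with $\ell(y)=w(y)$ and $\ell\le w$ near $y$. Take $M=\ell(Y)$ and $\xi=0$.

There remains case (c), in which $\Lambda<\infty$ a.s.\ by Lemma \ref{series}. Use the martingale $M$ of Section 4. Since
\[
\Theta:=\sup_{\ve\le\bar\ve}A_\ve/\ve\le1\wedge\int_0^{\bar\ve}\theta_s\frac{ds}s,
\]
we may fix $\bar\ve<1$ with $\E_y\Theta<\frac14$. Put $T=\rho_{\bar\ve}\wedge\inf\{t\,|\,\E_y[\Theta|\mathcal F_t]\ge\frac14\}>0$. By (\ref{M1}),
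\begin{equation}\label{quarter}
M_t\le w_\ve(Y_t)+\ve/4\qquad(\ve\le\bar\ve,\ t\le\rho_\ve\wedge T).
\end{equation}

We would like to stop with probability $\theta_\ve\,d\ve/\ve$ at time $\rho_\ve$. This can create atoms, so we spread it over the final approach to the end point. Let $d_\ve$ be the largest number $2^{-j}$ such that $d_\ve\le\ve\min(y-\alpha_\ve,\beta_\ve-y)$ and $g-w_\ve$ varies by at most $\ve/4$ over distances up to $d_\ve$. Define
\[
\chi_\ve(t)=\sum_{z\in\{\alpha_\ve,\beta_\ve\}}q_\ve(z)\sup_{s\le t\wedge\rho_\ve}\Big(1-\frac{|Y_s-z|}{d_\ve}\Big)^+,\qquad\xi_t=4\int_0^{\bar\ve}\chi_\ve(t)\frac{d\ve}\ve .
\]
Each $\chi_\ve$ is continuous and non-decreasing, starts at zero, and is at least $\theta_\ve$ from time $\rho_\ve$ on. The excess $\chi_\ve(\infty)-\theta_\ve$ is at most one. It vanishes unless $Y$ comes within $d_\ve$ of one end point and then exits at the other, an event of probability at most $2d_\ve/(\beta_\ve-\alpha_\ve)\le\ve$. Thus $\xi_\infty$ is bounded by $4\Lambda$ plus an integrable variable. By dominated convergence, $\xi$ is continuous with $\xi_0=0$.

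The process $\chi_\ve$ increases only at times $t\le\rho_\ve$ when $Y_t$ is within $d_\ve$ of an end point $z$ with $q_\ve(z)>0$. For almost every $\ve$, Lemma \ref{envelope} gives $g(z)-w_\ve(z)\ge\ve$ at such a $z$. If also $t\le T$, then $g(Y_t)-M_t\ge\ve/2$ by (\ref{quarter}). Hence, for $t<T$,
\[
\int_0^t(g(Y_s)-M_s)\,d\xi_s\ge2\int_0^{\bar\ve}\chi_\ve(t)\,d\ve\ge2A_{\kappa_t}\ge2\Delta_t .
\]
The last step uses (\ref{M2}) and $w_\ve\le w$. Lemma \ref{hedge} now applies.
\end{proof}

\begin{proposition}\label{nec}
There is no optimal strategy from a singular point $y\in(0,1)$.
\end{proposition}

\begin{proof}
Let $y$ be critical and $\tau$ optimal from $y$. We show that $y$ is not singular. Up to null sets, the event $\{\tau=0\}$ depends only on the private element. Its probability is less than one, and on it $\Xi(T)=w(y)$ for every $T$. After conditioning on its complement, we may assume that $\tau>0$ a.s.\ and that (\ref{R}) holds. Only these two properties will be used.

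\emph{Step 1.} Let $\zeta_\ve$ be the entry time into $\{w_\ve=w\}$. We claim that $\zeta_\ve\downarrow0$ a.s.\ as $\ve\downarrow0$. The sets $\{w_\ve=w\}$ grow as $\ve\downarrow0$. If the claim fails, they all avoid some interval $[c,d]$ with $c<y<d$. By (\ref{wefacts}), $w$ is then concave and $g\le w$ on $[c,d]$.

Let $\ell\ge w$ be a supporting line at $y$ on this interval, and let $T=T_c\wedge T_d$. By (\ref{R}), $\E_y(\ell-w)(Y_{\tau\wedge T})\le0$. So the non-negative submartingale $(\ell-w)(Y_{t\wedge T})$ vanishes up to the time $\tau\wedge T>0$. It follows that $w=\ell$ near $y$. Then $y\in N$, a contradiction.

\emph{Step 2.} By (\ref{wefacts}), $w_\ve(Y_{t\wedge\zeta_\ve})$ is a supermartingale and
\begin{equation}\label{Xi}
\Xi(\zeta_\ve)\le w_\ve(Y_{\tau\wedge\zeta_\ve})+\ve\,\I_{[\tau<\zeta_\ve]}.
\end{equation}
Thus (\ref{R}) and Step 1 give $D(\ve)\le\ve\,\PP_y(\tau<\zeta_\ve)=o(\ve)$. This excludes case (b).

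\emph{Step 3.} Assume (c), so that $\rho_\ve\le\zeta_\ve$. Take $\bar\ve<1$ so small that the continuous martingale $B_t=\PP_y(\tau\le\zeta_{\bar\ve}\,|\,\mathcal F_t)$ has $B_0<\frac13$. Put
\[
T=\rho_{\bar\ve}\wedge\inf\{t\,|\,B_t\ge\tfrac13\},\qquad\nu=\tau\wedge T,\qquad\lambda=\kappa_\nu .
\]
For $\ve\le\bar\ve$, let $T'$ be the $\mathbb F$-stopping time equal to $T$ on $\{T<\rho_\ve\}$ and to $\zeta_\ve$ otherwise. We estimate $\Xi(T')$ on two events.

On $\{\nu<\rho_\ve\}$ we have $\tau\wedge T'=\nu$ and $\lambda\le\ve$. There (\ref{M2}) gives $\Xi(T')\le M_\nu-A_\lambda+\lambda$.

On $\{\rho_\ve\le\nu\}$ we have $T'=\zeta_\ve$ and $\lambda\ge\ve$, and (\ref{Xi}) applies. Given $\mathcal F_{\rho_\ve}$ and the private element, the first term on the right of (\ref{Xi}) has mean at most $w_\ve(Y_{\rho_\ve})$. By (\ref{M1}) this equals $M_{\rho_\ve}-A_\ve$.

Insert these bounds in (\ref{R}) and use $\E_yM_{\nu\wedge\rho_\ve}=w(y)$. The result is
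\begin{equation}\label{key}
\E_yA_{\lambda\wedge\ve}\le\E_y[\lambda\I_{[\lambda\le\ve]}]+\ve\,\PP_y(\rho_\ve\le T,\ \rho_\ve\le\tau<\zeta_\ve).
\end{equation}
Let $m_\ve=\E_y[\theta_\ve\I_{[\rho_\ve\le T]}]$ and $\Phi(\ve)=\int_0^\ve m_s\,ds\le\ve$. Since $B\le\frac13$ on $[0,T]$,
\[
\E_yA_{\lambda\wedge\ve}=\int_0^\ve\E_y\big[\theta_s\I_{[\rho_s\le T]}\I_{[\rho_s\le\tau]}\big]ds\ge\int_0^\ve\E_y\big[\theta_s\I_{[\rho_s\le T]}(1-B_{\rho_s})\big]ds\ge\tfrac23\Phi(\ve).
\]
For almost every $\ve$, Lemma \ref{envelope} gives $\theta_\ve=1$ on $\{\rho_\ve<\zeta_\ve\}$. The probability in (\ref{key}) is therefore at most $\E_y[\theta_\ve\I_{[\rho_\ve\le T]}B_{\rho_\ve}]\le m_\ve/3$. Hence
\[
\tfrac23\Phi(\ve)\le\E_y[\lambda\I_{[\lambda\le\ve]}]+\tfrac13\ve\,m_\ve\qquad\text{for almost every }\ve\le\bar\ve .
\]

Divide by $\ve^2$, integrate over $(\delta,\bar\ve)$, and write $\mathcal I=\int_\delta^{\bar\ve}m_\ve\,d\ve/\ve<\infty$. Integration by parts gives $\int_\delta^{\bar\ve}\Phi(\ve)\ve^{-2}d\ve\ge\mathcal I-1$. The term involving $\lambda$ contributes at most one. So $\frac23(\mathcal I-1)\le1+\frac13\mathcal I$, that is, $\mathcal I\le5$ for every $\delta>0$.

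It follows that $\Lambda<\infty$ a.s.\ on $\{T=\rho_{\bar\ve}\}$. By Doob's inequality this event has probability at least $1-3B_0$, and $B_0\to0$ as $\bar\ve\downarrow0$ by Step 1. Thus $\Lambda<\infty$ a.s., and (\ref{W}) holds by Lemma \ref{series}.
\end{proof}

Now let $y\in N$, and let $(c,d)$ be the component of $N$ containing $y$. Say that $d$ is \emph{screened from $y$} if $\{z\in(y,d)\,|\,g(z)=w(z)\}$ contains an infinite strictly increasing sequence. Say that $c$ is screened from $y$ if $\{z\in(c,y)\,|\,g(z)=w(z)\}$ contains an infinite strictly decreasing sequence.

\begin{definition}
A point $y\in(0,1)$ is \emph{obstructed} for $(g,h,k)$ if it is singular, or if it is neutral and its component has a singular end point which is not screened from $y$.
\end{definition}

This is a deterministic condition on the three functions $g,h,k$. We can now state the main result.

\begin{theorem}\label{main}
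Assume (\ref{A}). The sup-player has an optimal strategy from $y$ if and only if $y$ is not obstructed for $(g,h,k)$. Consequently the game has a Nash equilibrium from $x\in I$ if and only if $F(x)$ is obstructed neither for $(g,h,k)$ nor for $(-h,-g,-k)$.
\end{theorem}

\begin{proof}
Propositions \ref{suff} and \ref{nec} cover $y\notin N$. Let $y$ lie in a component $(c,d)$ of $N$, and put $T=T_c\wedge T_d$. On $(c,d)$ the function $w$ is affine and $g\le w\le h$.

Suppose $y$ is not obstructed. If $d$ is singular, take a screening sequence $z_1<z_2<\cdots$. Choose constants $c_n$ so large that
\[
\PP_y\big(T_{z_{n+1}}<\infty,\ c_nL^{z_n}_{T_{z_{n+1}}}<n\big)\le2^{-n}.
\]
Do the same on the left if $c$ is singular. Before $T$, let the sup-player stop when the sum of all the terms $c_nL^{z_n}_t$ reaches a private exponential variable. By the Borel--Cantelli lemma, this happens before $T$ almost surely on the event that $Y_T$ is singular. It happens only where $g=w$, and ties have probability zero.

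If $Y$ first reaches a non-singular end point in $(0,1)$, the sup-player continues optimally by Proposition \ref{suff}. If nobody stops and $T=\infty$, then $Y_\infty$ is not singular and the payoff is $0\ge w(Y_\infty)$. Hence $J_y(\tau,\sigma)\ge\E_yw(Y_{\tau\wedge\sigma\wedge T})=w(y)$ for every $\sigma$.

Conversely, let $\tau$ be optimal and suppose that $d$ is not screened from $y$. We show that $d$ is not singular; the argument for $c$ is the same. By (\ref{R}),
\begin{equation}\label{contact}
g(Y_\tau)=w(Y_\tau)\quad\text{a.s.\ on }\{\tau<T\}.
\end{equation}
For $z\in[y,d]$ with $z<1$, put $\pi(z)=\PP_y(T_z<T_c,\ T_z\le\tau)$. This is non-increasing in $z$, and $\pi(y)=1$. When $\pi(z)>0$, condition on the event defining it. Then $\tau_z=\tau-T_z$ is a strategy from $z$, with the past included in the private element.

This strategy is optimal. Indeed, repeat the proof of Lemma \ref{necessary} for the time $T_z\wedge T_c$, but let the inf-player use an arbitrary $\sigma$ on arrival at $z$. This gives
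\[
w(y)\le\E_yw(Y_{\tau\wedge T_z\wedge T_c})+\pi(z)\big(J_z(\tau_z,\sigma)-w(z)\big),
\]
and the expectation equals $w(y)$.

Let $z^*=\sup\{z\,|\,\pi(z)>0\}$. If $z^*>y$, then because $d$ is not screened there is $z'\in(y,z^*)$ with $g<w$ on $(z',z^*)$. By (\ref{contact}), $\tau$ does not stop in this interval before $T$.

If $z^*=1$, then $d=1$ and
$w(z)\le J_z(\tau_z,\infty)\le\|g\|_\infty\PP_z(T_{z'}<\infty)\to0$ as $z\uparrow1$. So $w(1)\le0$, and $d$ is not singular.

If $z^*<1$, then $\pi(z^*)>0$. This is trivial if $z^*=y$. Otherwise it holds because from any point of $(z',z^*)$ the process reaches $z^*$ before $z'$ with positive probability. Suppose $z^*<d$. Then $z^*\notin S$, so $\tau_{z^*}>0$ with positive probability by Lemma \ref{necessary}. This gives $\pi(z)>0$ for some $z>z^*$, which is false. Hence $z^*=d$ and there is an optimal strategy from $d$. By Proposition \ref{nec}, $d$ is not singular.

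The last statement follows from Proposition \ref{value} and symmetry.
\end{proof}

\begin{corollary}
Suppose the limits in (\ref{A}) are zero. There is a Nash equilibrium from every starting point if and only if neither player has a singular critical point. It is sufficient that (\ref{wiener}) hold at every critical point for $(g,h,k)$, and likewise for $(-h,-g,-k)$.
\end{corollary}

\begin{proof}
Here $w(0)=w(1)=0$. Apply Theorem \ref{main} and Lemma \ref{simple}.
\end{proof}

The strategies above depend on the history of the path. Following \cite{DGM,CS}, a \emph{Markov strategy} is given by a relatively closed set $\mathcal D\subset(0,1)$ and a Radon measure $\mu$ on its complement:
\[
\tau=T_{\mathcal D}\wedge\inf\{t\,|\,\Gamma_t\ge\mathbf e\},\qquad\Gamma_t=\int L^z_t\,\mu(dz),
\]
where $\mathbf e$ is a private standard exponential variable. A \emph{Markov perfect equilibrium} is a pair of such strategies which is a Nash equilibrium from every starting point. Sufficient conditions for its existence are given in \cite[Theorem 11]{CL}. The next theorem gives the exact condition, with the convention $1/0=\infty$.

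\begin{theorem}\label{markov}
Assume (\ref{A}). The sup-player has a Markov strategy which is optimal from every point if and only if both of the following hold.
\begin{enumerate}
\item[(i)] On $(0,1)\setminus S$ the distribution $w''$ is locally a signed measure, and
\[
\int_C\frac{(w'')^-(dz)}{(g-w)^+(z)}<\infty\qquad\text{for every compact }C\subset(0,1)\setminus S.
\]
\item[(ii)] For each $i\in\{0,1\}$ with $w(i)>0$, either $\{z\in(0,1)\,|\,g(z)\ge w(z)\}$ accumulates at $i$, or $\int|z-i|\,w''(dz)/(w-g)(z)$ diverges at $i$.
\end{enumerate}
A Markov perfect equilibrium exists if and only if these conditions hold for both $(g,h,k)$ and $(-h,-g,-k)$.
\end{theorem}

\begin{proof}
Given $(\mathcal D,\mu)$, put $\Psi_t=\int_0^tg(Y_s)e^{-\Gamma_s}d\Gamma_s+e^{-\Gamma_t}w(Y_t)$. Then $\E_y\Psi_T=\E_y\Xi(T)$ for finite stopping times $T<T_{\mathcal D}$.

Suppose $(\mathcal D,\mu)$ is optimal from every point. Lemma \ref{necessary} gives $\mathcal D\subset S$. Let $T$ be the exit time from a compact interval in $(0,1)\setminus S$. By (\ref{R}), applied from every starting point, and the Markov property, $\Psi_{t\wedge T}$ is a submartingale. Integrating $e^{\Gamma}$ against it shows that $w(Y_t)+\int_0^t(g-w)(Y_s)\,d\Gamma_s$ is a local submartingale up to $T$.

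Choose $v$ on the interval with $v''=2(g-w)\mu$. By the It\^o--Tanaka formula, $(w+v)(Y_{t\wedge T})$ is a bounded submartingale from every starting point. Stopping at exits from subintervals shows that $w+v$ is convex. Thus
\begin{equation}\label{VI}
w''+2(g-w)\mu\ge0\qquad\text{on }(0,1)\setminus S .
\end{equation}
Hence $(w'')^-\le2(g-w)^+\mu$, which gives (i).

Suppose (ii) fails, say at $0$. Then $g<w$ on some $(0,c]$, so this interval misses $\mathcal D$, and (\ref{VI}) gives $\int_{(0,c]}z\,\mu(dz)<\infty$. As $y\downarrow0$,
\[
\PP_y(\tau<\infty)\le\PP_y(T_c<\infty)+\E_y\Gamma_{T_c}\le\frac yc+2\int_{(0,c]}(y\wedge z)\,\mu(dz)\to0 .
\]
So $J_y(\tau,\infty)\to0<w(0)$, which contradicts optimality.

Conversely, assume (i) and (ii). Take $\mathcal D=S$ and $\mu=(w'')^-/(2(g-w)^+)$, so that (\ref{VI}) holds. If $w(0)>0$ and $S$ does not accumulate at $0$, enlarge $\mu$ as follows. If there are points $z_n\downarrow0$ outside $S$ with $g(z_n)\ge w(z_n)$, add atoms of mass $1/z_n$ at them. Otherwise add the positive measure $w''/(2(w-g))$ near $0$. Proceed similarly at $1$. Inequality (\ref{VI}) is preserved, and by Feller's test $\tau<\infty$ a.s.\ on $\{w(Y_\infty)>0\}$.

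Optimality from $y\in S$ is clear. For $y\notin S$, let $T^n\uparrow T_S$ be the exit times from compact intervals exhausting the component of $(0,1)\setminus S$ which contains $y$. By (\ref{VI}) and the It\^o--Tanaka formula, $\Psi_{t\wedge T^n}$ is a bounded submartingale. For any $\mathbb F$-stopping time $\sigma$ we obtain
\[
w(y)\le\lim_n\E_y\Xi(\sigma\wedge T^n)=\E_y\Xi(\sigma\wedge T_S)\le J_y(\tau,\sigma).
\]
For the last inequality, ties before $T_S$ have probability zero, $h\ge w$ off $S$, $g\wedge k\ge w$ on $S$, and $w(Y_\infty)\le0$ a.s.\ on $\{\tau=\infty\}$.
\end{proof}

\begin{remark}
Suppose $G\le K\le H$ and the limits in (\ref{A}) are zero. Then $S=\{g=w\}$, there are no critical points, and $w$ is convex off $S$. The proof above gives $\mu=0$, so the entry times into $\{V=G\}$ and $\{V=H\}$ form a Nash equilibrium. In view of Remark \ref{rem:A}, the case $K=G$ is the equilibrium theorem of \cite{S}.
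\end{remark}

Our final example shows that the two criteria have different thresholds.

\begin{example}
Let $g,h,k$ vanish at $0$ and $1$. Suppose $k<h\le g$ on $(0,1)$, with $h=g$ only at $\frac12$. Fix $m,n\ge1$ and $\lambda\ge0$, and suppose that for small $s>0$
\[
h(\tfrac12\pm s)=-s^m,\qquad g(\tfrac12\pm s)=s^n\log^\lambda(1/s).
\]
Then $w=h$, and stopping at once is optimal for the inf-player. For the sup-player, $S=N=\emptyset$ and $\frac12$ is the only critical point.

For small $\ve$, let $s_\ve$ be the small solution of $s^m+s^n\log^\lambda(1/s)=\ve$. The obstacles defining $w_\ve$ meet at $\frac12\pm s_\ve$, and between these points the constant $-s_\ve^m$ lies strictly between them. By the uniqueness in Lemma \ref{string}, $w_\ve$ equals this constant there. Hence $p_\ve=\frac12$ and $D(\ve)=s_\ve^m$.

If $m>n$ then $D(\ve)\le\ve^{m/n}$. If $m<n$ then $D(\ve)\sim\ve$. If $m=n$ then $D(\ve)$ is of order $\ve/\log^\lambda(1/\ve)$. By Lemma \ref{simple} and Theorem \ref{main}, there is a Nash equilibrium from every starting point exactly when
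\[
m>n,\qquad\text{or}\qquad m=n\ \text{ and }\ \lambda>1 .
\]
Condition (i) of Theorem \ref{markov} requires $m>1$ and the integrability of $s^{m-2}/(s^m+s^n\log^\lambda(1/s))$ at zero. So a Markov perfect equilibrium exists exactly when
\[
m>n+1,\qquad\text{or}\qquad m=n+1\ \text{ and }\ \lambda>1 .
\]
For $m=3$, $n=2$ and $\lambda=0$ the functions $g,h,k$ can be taken twice continuously differentiable. This game has a Nash equilibrium from every starting point and no Markov perfect equilibrium.
\end{example}

\end{document}
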